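# Limb separation sets the order to which trajectory outcomes are differentiable through simultaneous impacts and Zeno accumulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth frictionless mechanical system whose limbs are inertially decoupled and carry one unilateral constraint each. Measure the distance between limbs along the forces that join them, counting 1 for a damper and 2 for a spring. If the limbs are at least $r\ge2$ apart, then outcomes near a trajectory with nondegenerate contact events have $r-1$ Lipschitz derivatives with respect to the initial state, varied within its contact mode. This holds even if several limbs strike, lift off, or complete infinitely many bounces at the same instant. The exponent is sharp: in every linear spring–damper network of point masses on a line, a simultaneous rebound of two limbs at distance $r$ destroys the derivative of order $r$.

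## 1 Introduction

A walking or grasping robot often makes contact with several limbs at once. Rigid models of this behavior alternate smooth motion with jumps in velocity, and a small change in the initial state can permute the order of the jumps. The *trajectory outcome*, meaning the state reached after a fixed time, thus has no obvious reason to be smooth in the initial state. Pace and Burden [PB17a, Thm. 1] showed that it is nevertheless $C^1$ when the limbs interact only through a common body and every trajectory has finitely many, nondegenerate, contact events. They do not address higher derivatives. They also leave open what happens at *Zeno* times, where infinitely many impacts accumulate, as they do when a partially elastic foot comes to rest.

This paper finds how many derivatives survive. For inertially decoupled limbs we define a distance from the pattern of the forces. If limbs are at least $r\ge2$ apart, outcomes are of class $C^{r-1,1}$: they have $r-1$ derivatives, the last of them Lipschitz (Thm. 1). Simultaneous Zeno accumulations cost no derivatives. For the systems of [PB17a] this gives $C^{1,1}$ outcomes, and $C^{3,1}$ outcomes when the limbs are attached by springs alone. Neither exponent can be raised (Thm. 2).

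We assume $C^\infty$ data and nondegenerate events along the one trajectory under study, which excludes grazing. The final time must not be an event time. Initial states vary within the initial contact mode, which is no restriction if all limbs start in the air. Existence and uniqueness of nearby trajectories are proved rather than assumed.

### 1.1 Organization

Sec. 2 describes the systems and Sec. 3 the hypotheses. Sec. 4 states the results, and Sec. 5 discusses their use and limits. The proofs are in Secs. 6 and 7.

### 1.2 Relation to prior work

Differentiability along a fixed sequence of transversal events is classical [AG58]. See [KPZJ24] for a survey and [CRP22] for second-order corrections at a single impact. When the sequence varies, orthogonal constraints give continuous outcomes [Bal00, Thm. 20] and, in the absence of Zeno times and grazing, piecewise-smooth ones [PB17b, Thm. 1]. The closest result to ours is [PB17a], which shows that the first derivatives of the pieces agree. We borrow from [BSKR16, PB17b] the description of the flow by one smooth selection function for each order of events.

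Accumulating impacts on a single constraint are analyzed in [BD94]. Nordmark and Piiroinen [NP09] derived a local map through the accumulation and used it to compute first variations; see also [DF17]. The one-limb case of Thm. 1 belongs to that line of work. Counting integrations between an input and an output is the idea of relative degree [Isi95], and the norms in Sec. 6 are a finite version of the classical method of majorants.

To our knowledge, three things are new: the matching of the pieces to higher order, its sharp exponent, and derivative bounds that are uniform over all interleavings of the bounces of several limbs.

## 2 Mechanical systems subject to unilateral constraints

The system consists of finitely many *segments* $b$, with configurations $q_b\in\mathbb R^{n_b}$, velocities $v_b=\dot q_b$ and states $x_b=(q_b,v_b)$. The full state is $x=(q,v)$. Segments $1,\dots,n$ are *limbs*, and limb $j$ is subject to a constraint $a_j\ge0$. Between impacts,

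$$M(q)\ddot q=f(x)+c(x)\dot q+\sum_j Da_j^\top\lambda_j ,$$

where $M$ is the positive definite mass matrix, $c$ is its Coriolis matrix, $f=(f_b)$ is the effort, and $\lambda_j\ge0$ are the contact forces.

**Assumption 1 (inertial decoupling).** $M=\operatorname{diag}(M_b(q_b))$. The constraint $a_j$ depends only on $q_j$, and $Da_j\ne0$ where $a_j=0$. The coefficient of restitution $\gamma_j\ge0$ depends only on $x_j$.

Let $\alpha=M^{-1}(f+cv)$. For each limb put

$$z_j=a_j(q_j),\qquad \dot z_j=Da_j\,v_j,\qquad N_j=Da_j\,\alpha_j+D^2a_j[v_j,v_j],\qquad \nu_j=\frac{M_j^{-1}Da_j^\top}{Da_jM_j^{-1}Da_j^\top}.$$

When the limbs in $J$ are in contact, the state follows the vector field $F_J$ given by

$$\dot q_b=v_b,\qquad \dot v_b=\begin{cases}\alpha_b-\nu_bN_b,& b\in J,\\ \alpha_b,& b\notin J.\end{cases}\tag{1}$$

Thus $\ddot z_j=N_j$ for $j\notin J$. For $j\in J$ we have $\ddot z_j=0$, and $\lambda_j$ is a positive multiple of $-N_j$. An impact of limb $j$ applies the reset

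$$R_j:\quad v_j\mapsto v_j-(1+\gamma_j)\,\dot z_j\,\nu_j ,\tag{2}$$

which fixes all other coordinates and sends $\dot z_j$ to $-\gamma_j\dot z_j$. Resets of distinct limbs commute. Formulas (1) and (2) also make sense near the constraint surfaces, and we use them there. We write $\phi_J^t$ for the flow of $F_J$.

**Definition 1 (contact modes).** The contact mode $J$ is the submanifold

$$\Sigma_J=\{x:\ z_j=\dot z_j=0,\ N_j<0\ \text{ for } j\in J;\quad z_j>0\ \text{ for } j\notin J\}.$$

**Definition 2 (trajectory).** A trajectory has $q$ continuous and $v$ left-continuous of bounded variation, and it satisfies the following at each nonfinal time $s$.

1. The right limit $x(s+)$ results from $x(s)$ by applying $R_j$ for every $j$ with $z_j=0$ and $\dot z_j<0$.
2. There is a $J$ such that, on some interval $(s,s+\varepsilon)$, we have $\dot x=F_J(x)$, with $z_j=0$ and $N_j\le0$ for $j\in J$, and $z_j>0$ for $j\notin J$.

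When the trajectory from $p$ is unique, we denote it by $\phi(t,p)$.

**Remark 1.** Impacts may accumulate from the left, and the trajectory continues past the accumulation. Uniqueness always refers to the class in Def. 2.

## 3 Assumptions

### 3.1 Smooth data

**Assumption 2 (smoothness).** The functions $M$, $f$, $a_j$ and $\gamma_j$ are $C^\infty$.

### 3.2 Separated limbs

Call each $q_b$ and each $v_b$ a *variable* of segment $b$, and put $o(v_b)=0$ and $o(q_b)=1$.

**Definition 3 (distance).** For segments $b\ne c$, let $\xi$ and $\xi'$ range over the variables of $b$ and $c$ respectively. The *length* $\ell(b,c)$ is the least of the numbers

- $1+o(\xi)$, where $D_\xi f_c\not\equiv0$;
- $1+o(\xi')$, where $D_{\xi'}f_b\not\equiv0$;
- $1+o(\xi)+o(\xi')$, where $D_\xi D_{\xi'}f\not\equiv0$.

If there are none, $\ell(b,c)=\infty$. The *distance* $d(b,c)$ is the least total length of a path of segments from $b$ to $c$.

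**Remark 2.** If the segments are joined pairwise by linear or nonlinear springs and dampers, a connection with a damper has length 1 and a pure spring has length 2. The third clause accounts for forces that combine two other segments nonadditively.

**Assumption 3 (separated limbs).** Distinct limbs satisfy $d(i,j)\ge2$.

In particular, $N_j$ does not depend on the velocity of any other limb. Hence $z_j$, $\dot z_j$, $\gamma_j$ and $N_j$ are unchanged by $R_i$ for $i\ne j$.

### 3.3 Admissible events

**Definition 4 (events).** Let $\bar x$ be a trajectory, let $s>0$ and $\rho=\bar x(s)$, and suppose $z_j(\rho)=0$. Call limb $j$ *grounded* if $z_j\circ\bar x$ vanishes on a left neighborhood of $s$. The limb *rests* at $s$ if it is grounded and $N_j(\rho)<0$. Otherwise it has an *event* at $s$. The event is *admissible* in the following three cases.

- **Impact.** $\dot z_j(\rho)<0$, and one of the following holds: $\gamma_j(\rho)>0$; or $N_j(R_j\rho)>0$; or $\gamma_j\equiv0$ near $\rho$ and $N_j(R_j\rho)<0$.
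- **Settling.** The limb is not grounded, $\dot z_j(\rho)=0$, $N_j(\rho)<0$, and $0<\gamma_j(\rho)<1$.
- **Release.** The limb is grounded and $N_j(\rho)=0$. Moreover $DN_j\,F_\emptyset>0$ at every state obtained from $\rho$ by resetting a subset of the limbs that impact at $s$.

**Definition 5 (admissible trajectory).** A trajectory $\bar x$ is *admissible on* $[0,T]$ if $\bar x(0)$ lies in a contact mode, every event in $(0,T)$ is admissible, and there is no event at $T$.

**Remark 3.** Settling is the end of an infinite sequence of bounces, so admissible trajectories can be Zeno. Any number of limbs may have events of any of the three kinds at the same time.

## 4 Higher-order differentiability through contact

**Theorem 1 (differentiability of order $r-1$).** Under Assumptions 1–3, let $\bar x$ be admissible on $[0,T]$, with $\bar x(0)\in\Sigma_J$. Let $r\ge2$ be an integer such that $d(i,j)\ge r$ whenever distinct limbs $i,j$ have events at the same time along $\bar x$. Then there are a neighborhood $U$ of $\bar x(0)$ in $\Sigma_J$ and an $\varepsilon>0$ such that each $p\in U$ has a unique trajectory on $[0,T+\varepsilon]$, and

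$$\phi\in C^{r-1,1}\big((T-\varepsilon,T+\varepsilon)\times U\big).$$

The structure assumed in [PB17a] has one body, indexed by $0$, and efforts

$$f_j=f_j(x_0,x_j),\qquad f_0=g_0(x_0)+\sum_j g_j(x_0,x_j).\tag{3}$$

Call limb $j$ *elastically attached* if $f_j$ does not depend on $v_0$ and $g_j$ does not depend on $v_j$.

**Corollary 1 (limbs on a common body).** Under Assumptions 1–2 and (3), the outcome near any admissible trajectory, in the sense of Thm. 1, is

- $C^{1,1}$ in general;
- $C^{2,1}$ if all limbs but one are elastically attached;
- $C^{3,1}$ if all limbs are elastically attached.

*Proof.* By (3), $\ell(i,j)=\infty$ for distinct limbs, so $d(i,j)=\ell(i,0)+\ell(0,j)\ge2$. An elastically attached limb has $\ell(0,j)\ge2$. ∎

For sharpness, define a *linear network* to have scalar segments, constraints $a_j=q_j$, constant $\gamma_j$, and dynamics

$$m_b\dot v_b=f_b^0-\sum_c k_{bc}(q_b-q_c)-\sum_c\beta_{bc}(v_b-v_c).$$

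Here $m_b>0$, the $f_b^0$ are constants, and $k_{bc},\beta_{bc}\ge0$ are symmetric.

**Theorem 2 (failure at order $r$).** In any linear network, let $i\neq j$ be limbs with $r=d(i,j)<\infty$ and $\gamma_i,\gamma_j>0$. Suppose the only contact along $\bar x$ on $[0,T]$ is a simultaneous impact of $i$ and $j$, both with nonzero speed, at a time in $(0,T)$. Then $\phi(T,\cdot)$ is not $r$ times differentiable at $\bar x(0)$.

No genericity is required of the coefficients, and such trajectories exist in every such network for small $T$. In particular, all three exponents in Cor. 1 are optimal. Example 1 in Sec. 7 shows that $C^2$ can also fail under (3) with plastic impacts.

**Remark 4 (proof sketch).** An impact of limb $i$ needs $d(i,j)$ integrations to reach the velocity of limb $j$. Exchanging two events a time $\varepsilon$ apart therefore changes the outcome by $O(\varepsilon^r)$, so the smooth pieces of the flow agree to order $r-1$.

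To treat settling, we stop each limb after $K$ bounces and bound derivatives uniformly in $K$. The danger is that differentiating an impact time divides by an impact speed, and these speeds tend to zero. However, suppose another limb has an event a time $\sigma$ before the end of a flight of duration $\tau$. That event enters the equation for $\tau$ through $\sigma^{r+1}/\tau$. This function is homogeneous of degree $r$, so its derivatives through order $r$ are bounded on $0\le\sigma\le\tau\le1$.

## 5 Discussion

### 5.1 Implications for optimization and learning

The standard guarantees for gradient descent assume a Lipschitz gradient, and quadratic convergence of Newton's method assumes a Lipschitz Hessian [Nes04]. Near an admissible trajectory, a smooth cost on the outcome has the first property if $r\ge2$ and the second if $r\ge3$. Thm. 2 shows that placing a damper in parallel with each leg spring can destroy the second.

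### 5.2 Limb design

Any finite order is available with rigid contact. If each foot is joined to the body by its own chain of $k$ pure springs with masses between them, the feet are $4k$ apart. Outcomes near admissible trajectories are then $C^{4k-1,1}$.

### 5.3 Initial contact

Variations out of the initial contact mode cannot be allowed in Thm. 1. Take a plastic limb with $\ddot q_1=-1$ and a body with $\dot v_0=v_1^2$, both initially motionless. Raising the limb from the ground to a small height $h$ gives $v_0(T)=(2h)^{3/2}/3$, which is not $C^{1,1}$ at $h=0$.

### 5.4 Cases not covered

We make no claim about grazing, settling with zero contact force, friction, or inertially coupled limbs. Unlike [PB17a], which assumes $C^1$ data, we use $C^\infty$ data and have not tried to minimize this. The exponent is the best one determined by the distance, but particular systems may be smoother.

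## 6 Appendix: Proof of Theorem 1

Throughout, configurations range over a small ball about a point on the constraint surfaces involved, and velocities range over a bounded convex set.

### 6.1 Propagation of one transition

A *transition* of limb $j$ consists of a guard function, a reset and a change of mode. There are three kinds.

| Transition | Guard | Reset | Mode |
|---|---|---|---|
| rebound | $z_j$ | $R_j$ | unchanged |
| capture | $z_j$ | $R_j$ with $\gamma_j$ replaced by $0$ | $j$ added |
| release | $N_j$ | identity | $j$ removed |

For a limb $i$, put $d_i(v_b)=\min\{d(i,b),r\}$ and $d_i(q_b)=d_i(v_b)+1$. The $v_c$-component of $F_J$ has the form $P_c(q_c)f_c(x)+e_c(x_c)$. Def. 3 and the triangle inequality for $\min\{d,r\}$ therefore give three facts.

- **(a)** If the $\xi'$-component of $F_J$ depends on $\xi$, then $d_i(\xi)\ge d_i(\xi')-1$.
- **(b)** If $d(i,j)\ge r$, then $N_j$ depends only on variables with $d_i\ge r-1$.
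- **(c)** If $d(i,j)\ge r$ and $D_\xi D_{\xi'}F_J\not\equiv0$, then $d_i(\xi)+d_j(\xi')\ge r-1$.

For (c), let $\xi,\xi'$ belong to segments $b,b'$. If $b=b'$, the claim is the triangle inequality. If $b\neq b'$, then either $D_\xi D_{\xi'}f\not\equiv0$, or one of the two variables is $q_c$ and $f_c$ depends on the other. In both cases $\ell(b,b')\le1+o(\xi)+o(\xi')$, and the triangle inequality again applies.

**Lemma 1 (propagation).** Let a transition of limb $i$ have reset $R$ and lead from mode $J$ to mode $J'$. Locally uniformly in $x$, the $\xi$-component of $\phi_{J'}^s(Rx)-\phi_J^s(x)$ is $O(|s|^{d_i(\xi)})$. If $d(i,j)\ge r$, then

$$N_j(\phi_{J'}^s(Rx))-N_j(\phi_J^s(x))=O(|s|^{r-1}).$$

*Proof.* We show by induction on $k$ that the $\xi$-component is $O(|s|^{\min\{k,d_i(\xi)\}})$. This is trivial for $k=0$ and for $\xi=v_i$. Any other component vanishes at $s=0$ and obeys the same differential equation along both curves. By (a) and the induction hypothesis, its derivative is $O(|s|^{\min\{k,d_i(\xi)-1\}})$. Integrating completes the induction. The last claim follows from (b). ∎

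### 6.2 Exchange of two transitions

An *arc* is a short integral curve of some $F_J$, with the inequality constraints ignored. We identify an arc with its value at a fixed reference time.

Suppose a guard vanishes along an arc at time $s$ with nonzero time derivative. The implicit function theorem then defines a smooth *transition map* on nearby arcs: find the zero of the guard near $s$, apply the reset there, and take the arc of the new mode through the resulting state.

**Lemma 2 (exchange).** Let $d(i,j)\ge r$. Suppose the guards of transitions of limbs $i$ and $j$ vanish at the same time $s$ on an arc, each transversally both before and after the other transition is applied. Then the two compositions of the transition maps have the same derivatives of orders $0,\dots,r-1$ at that arc.

*Proof.* Let $x^\emptyset$ be an arc within $\varepsilon$ of the given one. Let $x^i$ and $x^j$ be the arcs obtained from it by a single transition, at times $t_i$ and $t_j$. Let $x^{ij}$ be obtained from $x^i$ by the transition of $j$, at time $t_j'$. All these times are $s+O(\varepsilon)$, and we work on an interval $|t-s|\le C\varepsilon$. We show that

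$$x^{ij}=x^i+x^j-x^\emptyset+O(\varepsilon^r).\tag{4}$$

The right side is symmetric in $i$ and $j$. So the two smooth compositions differ by $O(\varepsilon^r)$, which proves the lemma.

Put $X=x^i-x^\emptyset$ and $Y=x^j-x^\emptyset$. By Lemma 1, $X_\xi=O(\varepsilon^{d_i(\xi)})$ and $Y_\xi=O(\varepsilon^{d_j(\xi)})$.

Let $\tilde x$ be obtained by applying the reset and mode change of $j$ to $x^i$ at time $t_j$ instead of $t_j'$. We claim that $x^{ij}-\tilde x=O(\varepsilon^r)$.

- If the guard is $z_j$, then $z_j(x^i(t_j))=O(\varepsilon^{r+1})$. Transversality gives $t_j'-t_j=O(\varepsilon^{r+1})$, and the claim follows.
- If the guard is $N_j$, the same argument gives $t_j'-t_j=O(\varepsilon^{r-1})$. There is no reset, and the two vector fields differ along $x^i$ by $\nu_jN_j=O(\varepsilon)$. The claim follows again.

Now put $W=\tilde x-x^\emptyset-X-Y$, and let $R$ be the reset of $j$. Since $R-\mathrm{id}$ depends only on $x_j$,

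$$W(t_j)=(R-\mathrm{id})(x^i(t_j))-(R-\mathrm{id})(x^\emptyset(t_j))=O(\varepsilon^r).$$

The four arcs follow vector fields $F$, $F+G_i$, $F+G_j$ and $F+G_i+G_j$, where $G_k$ is either $0$ or $\pm\nu_kN_k$ in the $v_k$-component. Writing $x=x^\emptyset$, we get

$$\begin{aligned}\dot W=O(|W|)&+\int_0^1\!\!\int_0^1D^2F(x+\sigma X+\tau Y)[X,Y]\,d\sigma\,d\tau\\&+\big[G_i(x+X+Y)-G_i(x+X)\big]+\big[G_j(x+X+Y)-G_j(x+Y)\big].\end{aligned}$$

The integral is $O(\varepsilon^{r-1})$ by (c), and both brackets are $O(\varepsilon^{r-1})$ by (b). Gronwall's inequality on an interval of length $O(\varepsilon)$ gives $W=O(\varepsilon^r)$. This proves (4). ∎

### 6.3 Passage through one instant

**Proposition 1.** Let $t_*\in(0,T)$. The following holds for every $t_1>t_*$ close enough to $t_*$, and then for every $t_0<t_*$ close enough to $t_*$ such that $\bar x(t_0)$ lies in a contact mode $\Sigma_{J_0}$. Trajectories starting at time $t_0$ near $\bar x(t_0)$ in $\Sigma_{J_0}$ exist and are unique on $[t_0,t_1]$. Their values at $t_1$ define a $C^{r-1,1}$ map into a single contact mode.

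*Proof.* Shift time so that $t_*=0$. Let $I$, $Z$ and $L$ be the sets of limbs that impact, settle and release at time $0$. Any two of these limbs are at distance at least $r$. For $S\subset I$, let $\rho_S$ be the state obtained from $\bar x(0)$ by resetting the limbs in $S$.

For $t_0$ near $0$, the set $J_0$ consists of $L$ and the limbs that rest at $0$. Indeed, a limb in contact cannot leave while $N_j<0$, so a settling limb in $J_0$ would be grounded at $0$.

Let $\delta$ be small, with $|t_0|\le\delta$. Let the initial state $p\in\Sigma_{J_0}$ satisfy $|p-\rho_\emptyset|\le\delta$. For $K\ge1$, the *truncated motion* from $p$ obeys Def. 2, except that the $K$-th impact of each limb in $Z$ is a capture. Let $\Phi^K(p)$ be its value at $t_1$. Constants below are independent of $K$, $\delta$, $t_0$ and $p$.

**Step 1: the truncated motions.** Choose balls about the $\rho_S$ on which the strict inequalities of Def. 4 hold with a margin, and on which airborne limbs without events keep $z_j>0$. For $j\in L$ we may require $DN_jF_J\ge c>0$ in every mode $J$. This is possible because $N_j(\rho_S)=0$ and $N_j$ does not depend on other limbs' velocities. For $j\in Z$ we may require

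$$0<g_j^-\le-N_j\le g_j^+,\qquad 0<\theta'\le\gamma_j\sqrt{g_j^-/g_j^+},\qquad \gamma_j\sqrt{g_j^+/g_j^-}\le\theta<1 .$$

Let $S(t)$ be the set of limbs in $I$ that have struck before time $t$. As long as the motion stays in the ball about $\rho_{S(t)}$, the limbs behave as follows.

- A limb in $I$ strikes within time $O(\delta)$. It then leaves for good or stays captured, according to its case in Def. 4.
- For $j\in L$, the function $N_j$ is continuous along the motion and increases at rate at least $c$. The limb is released within time $O(\delta)$ and does not return.
- For $j\in Z$, the first impact has time and speed $O(\sqrt\delta)$. A flight with takeoff speed $u$ has apex height between $u^2/2g_j^+$ and $u^2/2g_j^-$. Hence successive impact speeds $w,w'$ satisfy $\theta'w\le w'\le\theta w$, and the flight between them has duration comparable to $w$.
- The other limbs have no transitions.

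So all transitions occur at times $O(\sqrt\delta)$, and the impact speeds of the limbs in $Z$ sum to $O(\sqrt\delta)$. At most $n$ other resets occur, and each is Lipschitz. Therefore

$$|x(t)-\rho_{S(t)}|\le C(\sqrt\delta+|t|).\tag{5}$$

For small $t_1$, and then small $\delta$, this keeps the motion inside the balls up to time $t_1$. All transitions are transversal, and the motion ends in a mode $\Sigma_{J_1}$ that does not depend on $K$ or $p$.

**Step 2: the limit $K\to\infty$.** Fix $p$. The truncated motions have uniformly bounded variation. Pass to a subsequence along which they converge pointwise (Helly's theorem) and, for each limb and each $k$, the time of its $k$-th transition converges.

For $j\in Z$, the first impact speed is at least $(2g_j^-z_j(p))^{1/2}>0$. So for fixed $k$, the $k$-th flight has duration bounded below independently of $K$. Each block $x_b$ is uniformly Lipschitz between its own impacts. The reset relations (2), which involve only one block, therefore pass to the limit.

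From the $k$-th impact of $j\in Z$ to its capture, both the elapsed time and the variation of $x_j$ are $O(\theta^k)$. Hence the capture times converge to the accumulation time of the limiting impacts. At that time the limiting $x_j$ is continuous and $z_j=\dot z_j=0$.

The integral form of (1) passes to the limit by dominated convergence. The sign conditions of Def. 2 follow from the margins in Step 1. The left-continuous version of the limit is thus a trajectory.

This trajectory is unique. Two trajectories that agree before a time $s$ have the same $x(s)$ and $x(s+)$, and the next mode is forced:

- a limb with $z_j>0$ or $\dot z_j>0$ is airborne;
- a limb with $z_j=\dot z_j=0$ is in contact if $N_j<0$;
- such a limb is airborne if $N_j>0$, or if $N_j=0$ and $N_j$ increases in every mode.

Step 1 leaves no other case. Consequently the whole sequence $\Phi^K(p)$ converges to the outcome $\Phi(p)$ at time $t_1$.

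**Step 3: selection functions.** Fix $K$, and label each transition by its limb and its rank among that limb's transitions. A total order $\omega$ of the labels is *compatible with* $p$ if the transition times of the truncated motion from $p$ are nondecreasing along $\omega$.

If $\omega$ is compatible with $\bar p$, compose the transition maps in the order $\omega$ and evaluate the last arc at $t_1$. This gives a smooth function $\Phi_\omega$ near $\bar p$.

Each guard is continuous across the transitions of other limbs and crosses zero at a nonzero rate. Induction over the finitely many transition instants of $\bar p$ then shows that transition times are continuous in $p$. So if $p$ is near $\bar p$ and $\omega$ is compatible with $p$, then $\omega$ is compatible with $\bar p$, and $\Phi^K(p)=\Phi_\omega(p)$.

Two orders compatible with $\bar p$ differ by adjacent exchanges of simultaneous transitions of distinct limbs. By Lemma 2,

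$$\mathcal D_k(\bar p):=D^k\Phi_\omega(\bar p)\quad\text{does not depend on the compatible order }\omega,\text{ for }k\le r-1.\tag{6}$$

**Step 4: a uniform estimate.** Work in a chart of $\Sigma_{J_0}$. Fix $K$, a point $\bar p$, an order $\omega$ compatible with $\bar p$, a unit vector $e$, and $\kappa\ge0$. For a function $g$ that is smooth near $\bar p$, define

$$\|g\|=\sum_{k=0}^r\frac{\kappa^k}{k!}\,|\partial_e^kg(\bar p)|.$$

This seminorm is submultiplicative. We use two further properties.

- **(N1)** If $G$ is smooth near a point $g_*$ and $\|g-g_*\|$ is small, then $\|G(g)-G(g_*)\|\le C\|g-g_*\|$.
- **(N2)** If $0\le\sigma(\bar p)\le\tau(\bar p)$ and $\tau(\bar p)>0$, then $\|\sigma^{r+1}/\tau\|\le C(\|\sigma\|+\|\tau\|)^r$.

Both follow by substituting into the degree-$r$ Taylor polynomial of the outer function, taken at the value of the inner function at $\bar p$. For (N2), the partial derivatives of $\sigma^{r+1}/\tau$ of order $k\le r$ are at most $C\tau(\bar p)^{r-k}$ there.

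*Notation.* Number the transitions $m=1,2,\dots$ in the order $\omega$, and let $s_m(p)$ be their times. Let $x^m(t)$ be the arc after $m$ transitions, and put $y_m=x^m(0)$. Let $S_m$ be the set of limbs in $I$ that have struck by then, and put $e_m=y_m-\rho_{S_m}$. For an impact of $j\in Z$, let $w_m=-\dot z_j(x^{m-1}(s_m))$ be its speed.

Call rebounds of limbs in $Z$ *small*, and give them weight $\mu_m=w_m$. Call the remaining transitions *large*, and give them weight $\mu_m=1$. There are at most $n$ large transitions.

For $j\in Z$, the function $z_j(x^0(t))$ is uniformly concave and is positive at $t_0$. Continued backward, it vanishes at a time $s_j^0(p)<t_0$ with slope $u_j^0(p)>0$. Both quantities are smooth in $p$ and are $O(\sqrt\delta)$. We regard this as the takeoff of the first flight of $j$. Put

$$Q=\max_{m,j}\{\|s_m\|,\|e_m\|,\|s_j^0\|\},\qquad \iota=\|e_0\|+\sum_{j\in Z}\big(\|s_j^0\|+\|u_j^0\|\big).$$

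We claim that there are $\eta_0$ and $C_0$, independent of all the choices made in this step, such that

$$Q\le\eta\le\eta_0\quad\Longrightarrow\quad Q\le C_0(\iota+\eta^r).\tag{7}$$

Assume $Q\le\eta$. The auxiliary smooth functions below come from a finite list, indexed by limbs, modes, transition kinds and subsets $S$. Each is evaluated at arguments within $O(\eta)$, in seminorm, of zero times and a state $\rho_S$. So (N1) applies to them with uniform constants.

*Effect of one transition.* Let transition $m$ belong to limb $i$, and let $j\in Z\setminus\{i\}$. Lemma 1 and Taylor's formula give a smooth $H$ with

$$N_j(x^m(t))-N_j(x^{m-1}(t))=\mu_m\,(t-s_m)^{r-1}H(t,s_m,y_{m-1}).\tag{8}$$

For a small transition, the factor $w_m$ comes from Hadamard's lemma: the mode does not change, and $R_i$ is the identity on the regular hypersurface $\dot z_i=0$. For the same reason, $y_m-y_{m-1}$ is $w_m$ times a smooth function of $(s_m,y_{m-1})$. Hence

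$$\|e_m\|\le\|e_{m-1}\|+C\|w_m\|\qquad\text{for small } m.\tag{9}$$

*One flight.* Consider a flight of $j\in Z$ that starts on the arc $x^{m_0}$ at time $s^-$ with speed $u$. Suppose it ends at time $s^+=s^-+\tau$ with speed $w$. The transitions $m$ that lie between its takeoff and landing in the order $\omega$ belong to other limbs, so they preserve $z_j$ and $\dot z_j$. Put $\sigma_m=s^+-s_m$. Summing (8) over these $m$ and integrating $\ddot z_j=N_j$ twice and once gives

$$0=u\tau+\tau^2A+\sum_m\mu_m\sigma_m^{r+1}B_m,\qquad -w=u+\tau A'+\sum_m\mu_m\sigma_m^rB_m'.\tag{10}$$

Here

$$A=\int_0^1(1-\zeta)\,N_j(x^{m_0}(s^-+\zeta\tau))\,d\zeta,\qquad B_m=\int_0^1(1-\zeta)\,\zeta^{r-1}H(s_m+\zeta\sigma_m,s_m,y_{m-1})\,d\zeta,$$

and $A'$, $B'_m$ are the same integrals without the factor $1-\zeta$. The identities (10) hold for all $p$ near $\bar p$, because arcs extend in both time directions. Solving them,

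$$\tau=-\frac{u+E}{A},\qquad w=\Big(\frac{A'}{A}-1\Big)u+\frac{A'}{A}E-E',$$

where

$$E=\sum_m\mu_m\frac{\sigma_m^{r+1}}{\tau}B_m,\qquad E'=\sum_m\mu_m\sigma_m^rB_m'.$$

At zero times and a state $\rho_S$, we have $A'=2A=N_j(\rho_\emptyset)\neq0$. So (N1) gives $\|1/A\|\le C$ and $\|A'/A-2\|\le C\eta$. Since $\omega$ is compatible with $\bar p$, we have $0\le\sigma_m\le\tau$ and $\tau>0$ at $\bar p$. So (N2) gives $\|E\|+\|E'\|\le C\eta^r\sum_m\|\mu_m\|$. Therefore

$$\|\tau\|\le C\|u\|+C\eta^r\sum_m\|\mu_m\|,\qquad \|w\|\le(1+C\eta)\|u\|+C\eta^r\sum_m\|\mu_m\|.\tag{11}$$

*All flights.* Let $\Omega$ be the sum of $\|w\|$ over the finitely many flights of limbs in $Z$. Let $\gamma_*=\max_{j\in Z}\gamma_j(\rho_\emptyset)<1$. On a first flight, $u=u_j^0$. On any later flight, $u$ is $\gamma_j$ times the preceding impact speed $w_{\rm prev}$, so $\|u\|\le(\gamma_*+C\eta)\|w_{\rm prev}\|$.

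Each transition lies within at most $n$ flights, and the sum of $\|\mu_m\|$ over all transitions is at most $\Omega+n$. Summing the second inequality in (11) gives

$$\Omega\le2\iota+(\gamma_*+C\eta)\,\Omega+C\eta^r(\Omega+n).$$

For small $\eta_0$ it follows that $\Omega\le C(\iota+\eta^r)$. Summing the first inequality in (11) then gives $\|s_m\|\le C(\iota+\eta^r)$ for every transition of a limb in $Z$.

*Large transitions.* For a large transition, $y_m=\phi_{J'}^{-s_m}R\,\phi_J^{s_m}(y_{m-1})$, where $R$ is its reset and $J,J'$ are the modes before and after. This smooth expression sends $(0,\rho_{S_{m-1}})$ to $\rho_{S_m}$, so

$$\|e_m\|\le C(\|e_{m-1}\|+\|s_m\|).$$

If the limb is in $Z$, then $\|s_m\|$ has just been bounded. If the limb is in $I\cup L$, its guard is transversal at $\rho_{S_{m-1}}$. Then $s_m$ is a fixed smooth function of $y_{m-1}$ that vanishes at $\rho_{S_{m-1}}$, so $\|s_m\|\le C\|e_{m-1}\|$.

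There are at most $n$ large transitions. By (9), the small ones add at most $C\Omega$ in total. Thus every $\|e_m\|$ and $\|s_m\|$ is at most $C(\iota+\eta^r)$. This proves (7).

**Step 5: closing the estimate.** Since $r\ge2$, we can fix $\eta\le\eta_0$ with $C_0\eta^r\le\eta/4$. At $\kappa=0$, both $Q$ and $\iota$ are $O(\sqrt\delta)$ by Step 1. Take $\delta$ so small that $Q\le\eta/2$ and $C_0\iota\le\eta/8$ at $\kappa=0$.

Now fix $t_0$ with $|t_0|\le\delta$ and $|\bar x(t_0)-\rho_\emptyset|<\delta$, and fix a small closed chart ball $V$ about $\bar x(t_0)$. The quantity $\iota$ involves only finitely many smooth functions, none of which depends on $K$ or $\omega$. So there is $\kappa_0>0$ such that $C_0\iota\le\eta/4$ for all $\kappa\le\kappa_0$, all $\bar p\in V$ and all $e$.

For fixed $K,\bar p,\omega,e$, the quantity $Q$ is continuous in $\kappa$. By (7), it takes no value in $(\eta/2,\eta]$ for $\kappa\le\kappa_0$. Hence $Q\le\eta/2$ at $\kappa=\kappa_0$.

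The function $\Phi_\omega$ is $\phi_{J_1}^{t_1}$ applied to the last $y_m$. By polarization there is a constant $\Lambda$ such that

$$|D^k\Phi_\omega(\bar p)|\le\Lambda\qquad\text{for all } k\le r,\ \text{all }K,\ \text{all }\bar p\in V,\ \text{and all compatible }\omega.\tag{12}$$

**Step 6: gluing.** Fix $K$ and $k\le r-1$. By Step 3, as $p\to\bar p$,

$$\mathcal D_k(p)-\mathcal D_k(\bar p)=D^{k+1}\Phi_\omega(\bar p)(p-\bar p)+o(|p-\bar p|),$$

where $\omega$ is one of finitely many orders and is compatible with both points. For $k<r-1$, this and (6) show that $\mathcal D_k$ is differentiable with derivative $\mathcal D_{k+1}$. For $k=r-1$, this and (12) show that $\mathcal D_{r-1}$ has pointwise Lipschitz constant at most $\Lambda$. It is therefore $\Lambda$-Lipschitz on the convex set $V$.

So the maps $\Phi^K=\mathcal D_0$ are bounded in $C^{r-1,1}(V)$, uniformly in $K$. They converge pointwise to $\Phi$ by Step 2. The Arzelà–Ascoli theorem gives $\Phi\in C^{r-1,1}(V)$. ∎

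### 6.4 Conclusion of the proof

Call $s\in[0,T)$ *good* if trajectories from a neighborhood of $\bar x(0)$ in $\Sigma_J$ exist and are unique on $[0,s]$, and $\phi(s,\cdot)$ is a $C^{r-1,1}$ map from that neighborhood into one contact mode. Time $0$ is good. Within a contact mode, trajectories follow the smooth flow of (1), so every good time is followed by an interval of good times.

Let $t_*>0$ be the supremum of the good times. It is then a limit of smaller good times. Suppose $t_*<T$, and apply Prop. 1 with a good $t_0$. Compositions of $C^{r-1,1}$ maps are locally $C^{r-1,1}$, so $t_1>t_*$ is good. This is a contradiction, and hence $t_*=T$.

There is no event at $T$, so $\bar x$ stays in one mode $\Sigma_{J'}$ on an interval ending at $T$. Choose a good time $s<T$ in that interval. For $(t,p)$ near $(T,\bar x(0))$ we have $\phi(t,p)=\phi_{J'}^{t-s}(\phi(s,p))$, which is $C^{r-1,1}$. ∎

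## 7 Appendix: Proof of Theorem 2

Let $\mathsf A$ be the matrix of the contact-free affine dynamics, and let $e_{v_b}$ be the coordinate vector of $v_b$. An entry of $\mathsf A^k$ is a sum over walks of $k$ steps among the variables. A walk from $v_b$ to $v_c$ with $c\ne b$ can cross a damper in one step, with weight $\beta_{bc}/m_c$. It can cross a spring in two steps, through $q_b$, with weight $k_{bc}/m_c$. Negative weights occur only on steps within one segment that end at its velocity, and a shortest walk uses none of these. Hence

$$(\mathsf A^k)_{v_jv_i}=0\ \ (k<r),\qquad (\mathsf A^k)_{q_jv_i}=0\ \ (k\le r),\qquad P_{ji}:=(\mathsf A^r)_{v_jv_i}>0,$$

and the same holds with $i$ and $j$ exchanged.

For $p$ near $\bar x(0)$, let $x^\emptyset$ be the solution that ignores the constraints. Let it cross $q_i=0$ and $q_j=0$ at times $t_i,t_j$ with speeds $w_i,w_j>0$. These quantities are smooth in $p$. The function $\Delta=t_j-t_i$ vanishes at $\bar x(0)$ and has nonzero differential there, because the free flow is a diffeomorphism. Define the smooth map

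$$\Psi(p)=x^\emptyset(T)+\sum_{k\in\{i,j\}}(1+\gamma_k)\,w_k\,e^{(T-t_k)\mathsf A}e_{v_k}.$$

Suppose $\Delta\ge0$. The impact of $i$ adds $(1+\gamma_i)w_ie^{(t-t_i)\mathsf A}e_{v_i}$ to the solution. This shifts the impact time of $j$ by $O(\Delta^{r+1})$. It lowers the impact speed of $j$ by $(1+\gamma_i)w_iP_{ji}\Delta^r/r!+O(\Delta^{r+1})$. Therefore

$$\phi(T,p)-\Psi(p)=-(1+\gamma_i)(1+\gamma_j)\,w_iP_{ji}\,\frac{|\Delta|^r}{r!}\,e^{(T-t_j)\mathsf A}e_{v_j}+O(|\Delta|^{r+1}).$$

For $\Delta\le0$ the same formula holds with $i$ and $j$ exchanged. At $\bar x(0)$ we have $t_i=t_j$, so the two leading terms are nonzero and point in linearly independent directions. Along a line transverse to $\{\Delta=0\}$, the two one-sided Taylor expansions of order $r$ thus disagree. Hence $\phi(T,\cdot)$ is not $r$ times differentiable at $\bar x(0)$. ∎

**Example 1 (plastic impacts).** Take a body and two limbs, all scalar with unit mass. Let $a_j=q_j$ and $\gamma_j=0$, and let

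$$f_j=\psi_j(v_0-v_j),\qquad f_0=-f_1-f_2,\qquad \psi_1(s)=s,\qquad \psi_2(s)=s+s^3 .$$

Start at time $-1$ with all velocities equal to $-1$, and with $q_1=1$ and $q_2=1+\Delta$. Both limbs are captured and remain loaded. The second capture occurs a time $|\Delta|+O(|\Delta|^3)$ after the first. At that moment

$$v_0=\begin{cases}-1+\Delta-\Delta^2+O(\Delta^3),&\Delta\ge0,\\ -1+2|\Delta|-5\Delta^2+O(|\Delta|^3),&\Delta\le0.\end{cases}$$

Afterward $\dot v_0=-2v_0-v_0^3$. Let $\chi$ be the solution of this equation with $\chi(0)=-1$, so that $\chi(s)=-1+3s-\tfrac{15}2s^2+O(s^3)$. For $T>0$,

$$v_0(T)=\begin{cases}\chi\big(T-\tfrac23\Delta-\tfrac1{18}\Delta^2+O(\Delta^3)\big),&\Delta\ge0,\\[2pt] \chi\big(T-\tfrac23\Delta-\tfrac59\Delta^2+O(|\Delta|^3)\big),&\Delta\le0.\end{cases}$$

Since $\chi'(T)\ne0$, the outcome is not twice differentiable at $\Delta=0$.
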